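# Convergence Speed of Doubly Stochastic Averaging in Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the iteration $x(t+1)=Ax(t)$ can compute an average on a fixed undirected graph with $n$ nodes, when $A$ is a single doubly stochastic matrix that is designed offline and need not be symmetric. If $\Psi$ is the vertex expansion of the graph, then $\Omega(1/\Psi)$ steps are necessary, and symmetric matrices may need $\Omega(1/\Psi^2)$. We show that the lower bound is attained, within a polylogarithmic factor, on every graph that has a $k$-connected spanning subgraph of maximum degree $O(k)$, where $k$ is at least a large constant times $\log^5 n$. We then drop all degree restrictions. Every 3-connected graph admits convergence time $O(n)$, and for every $k\ge3$ the worst case over $k$-connected graphs is $n/k$, within a polylogarithmic factor.

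## 1. Introduction

In the distributed averaging problem, each node of a network holds a number, and the nodes wish to learn the mean of these numbers by talking to their neighbors. The simplest method has each node repeatedly replace its value by a fixed convex combination of the values that it sees. When the weights form a doubly stochastic matrix, the sum is preserved and no value leaves the initial range. A node stores one number and needs no iteration counter.

This simplicity is usually paid for in speed. Olshevsky and Tsitsiklis [19] proved that on a line of $n$ nodes, every choice of weights needs $\Omega(n^2)$ steps. Thus even optimized weights [2, 24] have a quadratic worst case. Gerencsér [8] proved the same bound for every doubly stochastic matrix on a ring. For a general graph with vertex expansion $\Psi$, the best *symmetric* matrix needs between $\Omega(1/\Psi)$ and $O(\Psi^{-2}\log^2 n)$ steps [21, 17]. The square cannot be removed, even on highly connected regular graphs.

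The known general remedies change the algorithm or the network.

**Additional memory:** Lifted Markov chains [6, 4] give each node several states, which record where a unit of mass is heading. They attain the conductance lower bound up to logarithmic factors. A momentum term gives linear convergence time on every connected graph, if $n$ is approximately known [18].

**Additional edges:** Nonsymmetric matrices can be much faster than symmetric ones on rings with randomly placed shortcuts [9, 7].

We show that a well-connected network needs neither remedy. To our knowledge, the literature contains no subquadratic guarantee for the plain iteration that follows from connectivity alone.

The paper is organized as follows. Section 2 defines the convergence time and recalls the $\Omega(1/\Psi)$ lower bound, which holds even when the matrix changes at every step. Section 3 reduces our task to the construction of a stopping rule for a Markov chain with many slow nodes.

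Section 4 contains the main result. Suppose that the graph has a $k$-connected spanning subgraph of maximum degree $O(k)$, with $k\ge c\log^5 n$ for a large constant $c$. Then one fixed doubly stochastic matrix converges in time $1/\Psi$, up to a polylogarithmic factor. This determines the optimal convergence time of *each* such graph, up to that factor. For connected vertex-transitive graphs of sufficiently large polylogarithmic degree, the answer is the diameter.

In Section 5, we consider graphs with arbitrary degrees. We prove an $O(n)$ bound for all 3-connected graphs, and deduce that the worst case over $k$-connected graphs is $n/k$, up to a polylogarithmic factor, for all $k\ge3$. A quadratic worst case is therefore confined to connectivity one and two. In Section 6, we show that nonsymmetric weights are necessary and that the degree condition of Section 4 cannot be omitted. Section 7 concludes.

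As in [19, Section 6] and [24], the matrix is chosen by a designer who knows the graph. We have not optimized the constants or the powers of $\log n$.

## 2. The convergence time and a lower bound

Let $G$ be a connected undirected graph on $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Connectivity always means vertex connectivity. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A matrix $A$ is *feasible* if it is doubly stochastic and $a_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. Let $x(t)=A^tx(0)$, and let $x^*$ be the vector whose entries all equal the mean of $x(0)$. For $0<\epsilon\le1/2$, the *convergence time* $T(A,\epsilon)$ is the least $t$ such that
$$\|x(t)-x^*\|_\infty\le\epsilon\,\|x(0)-x^*\|_\infty\qquad\text{for all }x(0).$$
The left-hand side is nonincreasing in $t$, so this agrees with the definition in [19].

We write $X_t$ for the Markov chain with transition matrix $A$. The *overlap* of two nonnegative vectors $u,v$ is $\sum_j\min\{u_j,v_j\}$. If any two rows of $A^t$ have overlap at least $\delta$, then $A^t$ multiplies $\max_ix_i-\min_ix_i$ by at most $1-\delta$. Consequently,
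$$T(A,\epsilon)=O\big(t\,\delta^{-1}\log(1/\epsilon)\big).\tag{2.1}$$

Let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$. The *vertex expansion* of $G$ is
$$\Psi=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|}.$$
Note that $\Psi\le2$. The following bottleneck bound is standard; compare [21].

**Proposition 2.1.** *Every feasible matrix satisfies $T(A,1/4)\ge3/(8\Psi)$. The same bound holds if a different feasible matrix is used at each step.*

*Proof.* Let $S$ attain the minimum, and let $x(0)$ be its indicator. The values remain in $[0,1]$, so their sum over $S$ decreases by at most $|\partial S|$ per step. Accuracy $1/4$ requires every value to be at most $5/8$. Hence $t|\partial S|\ge3|S|/8$. ∎

## 3. From stopping rules to convergence

A chain that moves steadily around a ring reaches every node quickly, but it converges slowly because its position is predictable. We remove this predictability with *timers*: nodes at which the chain waits for a long geometric time. The remaining task is to find a stopping rule, in the sense of Lovász and Winkler [15].

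**Lemma 3.1.** *Let $0<\gamma\le1$, let $h\ge2$ be an integer, and let $A$ be doubly stochastic. Suppose that the following conditions hold.*

*(a) There is a set $Z$ of at least $\gamma n$ nodes such that $a_{zz}=1-1/h$ for all $z\in Z$.*

*(b) There is a distribution $\nu$ such that, from every starting node, some randomized stopping time $\tau$ satisfies $X_\tau\sim\nu$ and $\mathbf E\tau\le4h$.*

*Then $T(A,\epsilon)\le c(\gamma)\,h\log(1/\epsilon)$, where $c(\gamma)$ depends only on $\gamma$.*

*Proof.* Let $s=\lceil8h/\gamma\rceil$, so that $\mathbf P(\tau>s)\le\gamma/2$ and $\mathbf P(\tau>2s)\le\gamma/4$.

If $X_0$ is uniform, then $\mathbf P(X_s\in Z)\ge\gamma$. With probability at least $\gamma/2$, the chain therefore visits $Z$ during $[\tau,\tau+s]$. By the strong Markov property, a chain started from $\nu$ visits $Z$ within $s$ steps with probability at least $\gamma/2$. Now start from any node $i$, and let $\zeta$ be the first time in $Z$. Applying (b) once more, we obtain
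$$\mathbf P_i(\zeta\le3s)\ge\gamma/4.$$

Let $\eta\ge1$ be the time that the chain then takes to leave the node $X_\zeta$. It is geometric with mean $h$. It is independent of the trajectory up to time $\zeta$ and of the trajectory that starts at time $\zeta+\eta$. Apply the stopping rule to the latter trajectory, let $\tau$ be its duration, and define
$$\nu_i(j)=\mathbf P_i\big(\tau\le2s,\ X_{\zeta+\eta+\tau}=j\ \big|\ \zeta\le3s\big).$$
Then $\nu_i\le\nu$, and $\nu_i$ has total mass at least $3/4$. Any two of the vectors $\nu_i$ thus have overlap at least $1/2$.

Put $t_0=5s+h$ and $b=4^{-t_0/h}$. Each value of $\eta$ in $\{1,\dots,t_0\}$ has probability at least $b/h$. Summing over the disjoint events $\{\zeta+\eta+\tau=t_0-t\}$, for $0\le t<h$, we get
$$A^{t_0}(i,\cdot)\ \ge\ \frac{\gamma b}{4h}\sum_{t=0}^{h-1}\nu_iA^t.$$
Any two rows of $A^{t_0}$ therefore have overlap at least $\gamma b/8$. Since $t_0/h$ is bounded in terms of $\gamma$, the result follows from (2.1). ∎

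## 4. Convergence time for highly connected graphs

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Suppose that $G$ has a $k$-connected spanning subgraph $G_0$ of maximum degree $\Delta$, where $k\ge c\log^5n$. Then some feasible matrix satisfies, for all $\epsilon$,*
$$T(A,\epsilon)=O\left(\min\left\{\Big(\frac\Delta k\Big)^2\frac{\log^{17}n}{\Psi},\ \frac nk\log^{12}n\right\}\log\frac1\epsilon\right).$$

Here $\Psi$ is the expansion of $G$ itself, and the degrees of $G$ are unrestricted. When $\Delta=O(k)$, the bound matches Proposition 2.1 up to a polylogarithmic factor.

We will divide the nodes into timers, *terminals*, and $O(\log^2n)$ *layers*. Each layer carries a single flow, which collects mass from all terminals and delivers it to a chosen half of them. A node belongs to at most one layer, so it does not need to remember where its mass is going.

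The halves are chosen by the cut-matching method of Khandekar, Rao and Vazirani [13]. The idea of giving each round of that method its own random part of the graph is due to Rao and Zhou [20], who partitioned the edges in order to find edge-disjoint paths. We must partition the nodes instead, and we must bound the time that a memoryless chain spends in a layer.

By taking $c$ large, we may assume that $n$ is large. Set $L=\lceil48\log^2n\rceil$ and $\alpha=\Delta/k\ge1$.

### 4.1. Layers

Consider a partition $\mathcal N=Z\cup R\cup V_1\cup\dots\cup V_{2L}$ into timers, terminals and layers, with $|Z|\ge n/4$. Let $\phi$ assign to each node outside $R$ a neighbor in $R$. Give terminal $i$ the weight $\mu_i=1+|\phi^{-1}(i)|$, so that $\sum_i\mu_i=n$. A *target* is a function $\sigma:R\to[0,2]$ with $\sum_i\sigma_i\mu_i=n$.

**Definition 4.2.** The partition, together with $\phi$, has *congestion* $\Gamma$ if $\mu_i\le\Gamma$ for all $i$ and the following holds. For every layer $V$ and every target $\sigma$, there is a nonnegative flow, on the directed edges within $V$ and between $V$ and $R$, such that:

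(F1) Each terminal $i$ sends $\mu_i$ units to $V$ and receives $\sigma_i\mu_i$ units from $V$.

(F2) At each node of $V$, the inflow equals the outflow and is at most $\Gamma$.

(F3) Each node $v\in V$ receives at least one unit from $\phi(v)$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, there is a partition with congestion*
$$\Gamma=O\big(\min\{\alpha^2\Psi^{-1}\log^9n,\ (n/k)\log^4n\}\big).$$

We use two published results.

- *Vertex sampling* [3]. There are constants $c_0,c_1>0$ such that the following holds. Keep each node of a $k$-connected $n$-node graph independently with probability $p$, where $kp^2\ge c_1\log n$. With probability at least $1-1/n$, the kept nodes induce a graph of connectivity at least $c_0kp^2$. We may assume that $c_0\le1/2$.
- *Win's theorem* [23]. Let $d\ge3$. Suppose that deleting any set $X$ of nodes from a connected graph leaves at most $(d-2)|X|+2$ components. Then the graph has a spanning tree of maximum degree at most $d$.

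In a $\kappa$-connected graph of maximum degree at most $\Delta$, a separating set $X$ leaves at most $\Delta|X|/\kappa$ components. Such a graph therefore has a spanning tree of maximum degree at most $2+\lceil\Delta/\kappa\rceil$.

*Proof of Lemma 4.3.* Let $p=1/(12L)$ and $\kappa=c_0kp^2$. Independently place each node in $Z$ or in $R$, with probability $1/3$ each, or in one of $4L$ sets $B_1,B_1',\dots,B_{2L},B_{2L}'$, with probability $p$ each. Let $V_j=B_j\cup B_j'$. By vertex sampling and Chernoff bounds, the following hold with probability $1-o(1)$:

- $|Z|\ge n/4$, and every $G_0[B_j]$ is $\kappa$-connected.
- In $G_0$, every node has at least $k/4$ neighbors in $R$ and at least $kp/2$ neighbors in each $B_j$.

If every node has at least $d$ neighbors in a set $U$ in $G_0$, then the nodes can be assigned to neighbors in $U$ with at most $\lceil\Delta/d\rceil$ assigned to each. Indeed, equal splitting gives a fractional assignment, and integrality of network flows gives an integral one. Choosing $\phi$ in this way yields $\mu_i\le6\alpha$.

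*A criterion for the flow.* Fix a layer $V=B\cup B'$. Once the flows between $R$ and $V$ are specified, each node of $V$ has a supply and a demand, and both total $n$. By the max-flow min-cut theorem with node capacities, (F2) can be met if
$$\Gamma|X|\ \ge\ \min\{\operatorname{supply}(S\cup X),\ \operatorname{demand}(S'\cup X)\}\tag{4.1}$$
for every partition $V=S\cup X\cup S'$ with no edge between $S$ and $S'$. In both of the following constructions, terminal $i$ first sends one unit to each node of $\phi^{-1}(i)\cap V$, which ensures (F3).

*The bound in terms of $n/k$.* Let each terminal divide the rest of its outflow, and all of its inflow, equally among its neighbors in $V$. Every supply and demand is then at most $1+2n/(kp)$. This settles (4.1) when $S$ or $S'$ is empty. Otherwise $|X|\ge\kappa$, because $G[B]$ is $\kappa$-connected and every node of $B'$ has at least $\kappa$ neighbors in $B$. Thus $\Gamma=O(n/\kappa)=O((n/k)\log^4n)$ suffices.

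*The bound in terms of $\Psi$.* Condition on a set $B$ with the above properties. Take a spanning tree of $G_0[B]$ from Win's theorem, and attach every node outside $B$ to it as a leaf, using a balanced assignment. We obtain a spanning tree $\mathcal T$ of $G$, determined by $B$, with maximum degree $d_0=O(\alpha/p^2)$.

For a nonempty proper subset $Y$ of $\mathcal N$, let $t(Y)$ be the number of edges of $\mathcal T$ that leave $Y$. Fix a maximum matching of $G$ between $Y$ and its complement, and let $m(Y)$ be its size. By König's theorem, some $m(Y)$ nodes cover all edges of this cut. If we delete these nodes from the smaller side, the boundary of what remains lies in the cover. Since $\Psi\le2$, it follows (as in [17]) that
$$m(Y)\ge\frac{\Psi}{3}\min\{|Y|,\,n-|Y|\}.\tag{4.2}$$

Given $B$, the edges of the matching lie within $V$ independently, each with probability at least $p^2$. If $p^2m(Y)\ge32\,t(Y)\log n$, the probability that fewer than $p^2m(Y)/2$ of them do so is at most $n^{-4t(Y)}$. We count cuts by the tree edges that they contain, as in [11]: at most $2n^t$ sets have $t(Y)=t$. Hence, with probability $1-O(n^{-3})$, every $Y$ satisfies at least one of the following:

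(i) $t(Y)\ge p^2m(Y)/(32\log n)$;

(ii) $G[V]$ contains a matching of at least $p^2m(Y)/2$ edges that leave $Y$.

We fix an outcome for which this and the earlier properties hold for all layers.

For $v\in V$, let $\omega(v)$ be one plus the number of its neighbors in $\mathcal T$ that lie outside $V$. Given a partition $V=S\cup X\cup S'$ as above, with $S$ and $S'$ nonempty, let $Y$ consist of $S$ and its tree neighbors outside $V$. Then $|Y|=\omega(S)$ and $n-|Y|\ge\omega(S')$. Every edge of $\mathcal T$ or of $G[V]$ that leaves $Y$ has an end in $X$. So $t(Y)\le d_0|X|$, and the matching in (ii) has at most $|X|$ edges. In either case, (4.2) gives
$$\min\{\omega(S),\omega(S')\}\le\frac{96\,d_0\log n}{p^2\Psi}\,|X|.$$
This inequality is trivial when $S$ or $S'$ is empty.

Now let each terminal send the rest of its outflow, and receive all of its inflow, through its edge in $\mathcal T$. The supply and demand at $v$ are at most $12\alpha\,\omega(v)$, and $\omega(X)\le(1+d_0)|X|$. Therefore (4.1) holds with
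$$\Gamma=O\Big(\frac{\alpha d_0\log n}{p^2\Psi}\Big)=O\Big(\frac{\alpha^2\log^9n}{\Psi}\Big).$$
Both of our values of $\Gamma$ can be taken to exceed $6\alpha$. ∎

### 4.2. Choosing the targets

Let $\pi=\mu/n$, a distribution on $R$ with $\pi_i\ge1/n$. Given a layer $V$ and a flow for the target $\sigma$, consider a walk that enters $V$ from terminal $i$ and always chooses an outgoing edge with probability proportional to its flow. By (F2) and (F3), every nonempty subset of $V$ has positive outflow. The walk therefore returns to $R$. Let $K_V(i,j)$ be the probability that it returns at $j$.

If we start $\mu_i$ walks from each terminal $i$, the expected number of visits to each node of $V$ equals the flow through that node, since both solve the same nonsingular linear system. Hence
$$(\pi K_V)_j=\sigma_j\pi_j.\tag{4.3}$$

We use targets of the form $\sigma$ and $2-\sigma$ in layers $V_{2l-1}$ and $V_{2l}$, and define
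$$K_l=\tfrac12\big(K_{V_{2l-1}}+K_{V_{2l}}\big),\qquad K=\frac1L\sum_{l=1}^LK_l.$$
By (4.3), $\pi K_l=\pi$. Thus $K_l$ does not increase the norm associated with $\langle y,z\rangle_\pi=\sum_i\pi_iy_iz_i$.

**Lemma 4.4.** *The targets can be chosen so that, whenever $\sum_i\pi_iy_i=0$,*
$$\langle y,(I-K)y\rangle_\pi\ge\frac{\|y\|_\pi^2}{8L^2}.$$

*Proof.* We adapt the random projection argument of [13]. Suppose that $K_1,\dots,K_{l-1}$ have been chosen. Let $q_i$ be the rows of $K_{l-1}\cdots K_1$, and let
$$\Phi_{l-1}=\sum_i\pi_i\|q_i-\pi\|_2^2$$
be their variance under $\pi$. Note that $\Phi_0\le1$.

There is a vector $y$ such that
$$\operatorname{Var}_\pi(y)\ge\tfrac12\Phi_{l-1},\qquad(y_i-y_j)^2\le6\log n\,\|q_i-q_j\|_2^2\quad\text{for all }i,j.\tag{4.4}$$
To see this, let $y_i$ be the inner product of $q_i$ with a common standard Gaussian vector. Then $\operatorname{Var}_\pi(y)$ has mean $\Phi_{l-1}$ and second moment at most $3\Phi_{l-1}^2$. By the Paley–Zygmund inequality, the first condition has probability at least $1/12$. The second fails with probability at most $1/n$.

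Let $m$ be a median of $y$ under $\pi$. Choose a target with $\sigma_i=2$ when $y_i>m$ and $\sigma_i=0$ when $y_i<m$. By (4.3), the first layer of the pair always delivers the walk to $\{y\ge m\}$, and the second to $\{y\le m\}$. Thus $m$ is a median of $y$ under *every* row of $K_l$.

A median lies within one standard deviation of the mean. It follows that
$$\sum_i\pi_i\operatorname{Var}_{K_l(i,\cdot)}(y)\ \ge\ \frac12\sum_{i,j}\pi_iK_l(i,j)(y_j-m)^2\ \ge\ \frac12\operatorname{Var}_\pi(y).$$
A variance is half the mean squared distance between two independent samples. The law of total variance and (4.4) therefore give
$$\Phi_{l-1}-\Phi_l=\sum_i\pi_i\operatorname{Var}_{K_l(i,\cdot)}(q)\ge\frac{\Phi_{l-1}}{24\log n}.$$
Consequently $\Phi_L\le n^{-2}$.

Now let $y$ be any vector with mean zero under $\pi$. By the Cauchy–Schwarz inequality,
$$\|K_L\cdots K_1y\|_\pi^2\le\Phi_L\|y\|_2^2\le n\Phi_L\|y\|_\pi^2\le\tfrac14\|y\|_\pi^2.$$
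We have $I-K_L\cdots K_1=\sum_lK_L\cdots K_{l+1}(I-K_l)$ and $\|(I-K_l)y\|_\pi^2\le2\langle y,(I-K_l)y\rangle_\pi$. Hence
$$\tfrac14\|y\|_\pi^2\le\Big(\sum_l\|(I-K_l)y\|_\pi\Big)^2\le2L^2\langle y,(I-K)y\rangle_\pi.\qquad∎$$

### 4.3. The averaging matrix

Set
$$M=\lceil32L^2\log(2n)\rceil,\qquad\Lambda=4L\Gamma,\qquad h=\lceil2M\Lambda(\log n+3)\rceil=O(\Gamma\log^8n).$$

**Algorithm 4.5.**

1. Choose a partition as in Lemma 4.3 and flows as in Lemma 4.4. Let $F$ be the sum of the $2L$ flows.
2. For distinct nodes $i,j\notin Z$, set $a_{ij}=F(i,j)/\Lambda$.
3. For $z\in Z$, set $a_{z\phi(z)}=a_{\phi(z)z}=1/h$.
4. Set the other off-diagonal entries to zero, and choose the diagonal so that each row sums to one.

*Proof of Theorem 4.1.* Every terminal sends and receives $2L\mu_i$ units, so $F$ is a circulation and the columns of $A$ sum to one. The off-diagonal row sum is at most $\mu_i/(2\Gamma)+\mu_i/h\le1$ at a terminal, and at most $\Gamma/\Lambda$ in a layer. Thus $A$ is feasible.

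We first bound the time spent in a layer $V$. Let $Q$ be the restriction of $A$ to $V$. By (F3), every *column* of $Q$ sums to at most $1-1/\Lambda$. Every entry of $Q^t$ is then at most $e^{-t/\Lambda}$, and every row of $Q^t$ sums to at most $ne^{-t/\Lambda}$. From any node of $V$, the expected time to leave $V$ is therefore at most $\Lambda(\log n+2)$. This holds whatever the lengths of the flow paths may be.

Next consider a terminal $i$ with $z_i$ timers attached. Each step at $i$ enters a layer with probability $\mu_i/(2\Gamma)$. With probability $z_i/h$, it instead enters a timer, from which the chain returns to $i$ after $h$ steps on average. The expected time to enter a layer is thus $2\Gamma(1+z_i)/\mu_i\le2\Gamma$.

Call a wait at a terminal, followed by a passage through a layer, a *trip*. From any terminal, a trip takes expected time at most $\Lambda(\log n+3)$. All layers are equally likely, so the endpoints of successive trips form a Markov chain with transition matrix $K$.

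Let $P=(I+K)/2$. For $y$ of mean zero, Lemma 4.4 gives
$$\|Py\|_\pi^2\le\tfrac12\|y\|_\pi^2+\tfrac12\langle y,Ky\rangle_\pi\le\Big(1-\frac1{16L^2}\Big)\|y\|_\pi^2.$$
Since $\pi_i\ge1/n$, we obtain $|P^M(i,j)/\pi_j-1|\le ne^{-M/(32L^2)}\le1/2$.

Our stopping rule first waits for the chain to reach a terminal $i$. It then waits for a Binomial$(M,1/2)$ number of trips. If these end at $j$, it stops with probability $\pi_j/(2P^M(i,j))$, and otherwise it repeats the attempt from $j$. Each attempt succeeds with probability $1/2$, and the stopping position has law $\pi$.

Reaching the first terminal takes expected time at most $h$. The expected number of trips is at most $2M$, so the trips also take expected time at most $h$. Lemma 3.1 applies with $\gamma=1/4$, and gives $T(A,\epsilon)=O(\Gamma\log^8n\,\log(1/\epsilon))$. ∎

**Corollary 4.6.** *There is an absolute constant $c'$ such that every connected vertex-transitive graph of degree at least $c'\log^5n$ and diameter $D$ has a feasible matrix with $T(A,\epsilon)=O(D\log^{17}n\,\log(1/\epsilon))$.*

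*Proof.* A connected vertex-transitive graph of degree $d$ has connectivity at least $2d/3$ [10, Section 3.4], and satisfies $\Psi\ge1/(2D)$ [1]. Apply Theorem 4.1 with $G_0=G$. ∎

Since information travels one edge per step, no algorithm can do better than $\Omega(D)$.

## 5. Convergence time for 3-connected graphs

Random layers are not available when the connectivity is small. Three disjoint paths between any two nodes are nevertheless enough for linear convergence time.

**Theorem 5.1.** *Every 3-connected graph has a feasible matrix with $T(A,\epsilon)=O(n\log(1/\epsilon))$.*

Let $H$ be a connected spanning subgraph of $G$ with a root $r$. A node $v$ *separates* a node $x\ne v$ if every path in $H$ from $x$ to $r$ contains $v$. In particular, $r$ separates all other nodes. Let $w(v)$ be the number of nodes that $v$ separates. We call $H$ *shallow* if
$$\sum_{v\text{ separates }x}w(v)\le3n\qquad\text{for every }x.$$
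A *leaf* is a node of degree one other than $r$. We will show that a shallow subgraph carries a chain that reaches $r$ in linear time. Its leaves will serve as timers.

### 5.1. Flows on a shallow subgraph

**Lemma 5.2.** *If $G$ has a shallow subgraph with at least $\gamma n$ leaves, then some feasible matrix satisfies $T(A,\epsilon)\le4c(\gamma)\,n\log(1/\epsilon)$.*

*Proof.* Consider a block $B$ of $H$, that is, a maximal 2-connected subgraph or a bridge. Let $v$ be its node nearest to $r$. For $i\in B\setminus\{v\}$, put $m_i=1+w(i)$, and let $M_B=\sum_im_i$.

Choose a neighbor $v'$ of $v$ in $B$. By the $st$-numbering theorem [14], the nodes of $B$ can be ordered from $v$ to $v'$ so that every other node has both an earlier and a later neighbor. A *tour* is an increasing path from $v$ to $v'$, followed by the edge back to $v$. Every increasing path extends to a tour.

Given a distribution on tours, let $f_i$ be the probability that the tour visits $i$. Choose the distribution to maximize $\sum_im_i\log f_i$, which is the proportional fairness criterion of [12]. At the maximum, every $f_i$ is positive. Moving probability toward any one tour cannot increase the objective, so
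$$\sum_{i\ne v\text{ on the tour}}\frac{m_i}{f_i}\le M_B\qquad\text{for every tour.}\tag{5.1}$$

Let $F_B(i,j)$ be the probability that the tour uses the directed edge $(i,j)$. This is a circulation. Set $\theta_B=1/n$ if $B$ is the edge to a leaf, and $\theta_B=M_B/w(v)$ otherwise. On the edges of $B$, define
$$a_{ij}=\theta_BF_B(i,j)/4.$$
The numbers $M_B$ of the blocks whose nearest node is $v$ add up to $w(v)$. Each off-diagonal row sum is therefore at most $1/2$, and completing the diagonal gives an irreducible feasible matrix. Every leaf $z$ has $a_{zz}=1-1/(4n)$.

For $i\in B\setminus\{v\}$, let $U$ consist of $i$ and the nodes that it separates. Let $g(x)$ be the expected time to leave $U$ from $x$. Then $(I-A_U)g=\mathbf 1$, where $A_U$ is the restriction of $A$ to $U$. The columns of $I-A_U$ sum to zero, except for column $i$, which sums to $\theta_Bf_i/4$. Adding the equations gives
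$$g(i)=\frac{4m_i}{\theta_Bf_i}.$$

On its way to $v$, the chain passes through $B$ along an increasing path. By (5.1), its expected time to reach $v$ from any node of $B$ is at most $4M_B/\theta_B$. This is $4n$ for the edge to a leaf, and $4w(v)$ otherwise. Since $H$ is shallow, the expected time to reach $r$ is at most $16n$ from every node. Apply Lemma 3.1, with $h=4n$ and with $\nu$ concentrated at $r$. ∎

### 5.2. Shallow subgraphs with many leaves

A set is *dominating* if every node outside it has a neighbor in it. We first show that a connected dominating subgraph with few blocks is enough.

**Lemma 5.3.** *Let $G$ be 3-connected. Let $H_0$ be a connected subgraph with $\beta$ blocks, whose node set $S$ is dominating and contains $r$. Then $G$ has a shallow subgraph with at least $(n-|S|)/2-2\beta$ leaves.*

*Proof.* Attach each node outside $S$ to $H_0$ as a leaf, and call the result $H_1$. Let $Z_v$ be the set of nodes attached to $v$ in this way.

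Consider a node $v\ne r$ for which $H_0-v$ has $d_v\ge2$ components. Apart from the isolated nodes of $Z_v$, the graph $H_1-v$ also has $d_v$ components. Among these, choose a largest one that does not contain $r$, and call it *heavy*.

Since $G-v$ is 2-connected, it contains two internally disjoint paths from a node of the heavy component to $r$. One of them uses at most half of $Z_v$. Contract each of the $d_v$ components to a point, and shorten this path to a simple path in the contracted graph. The corresponding edges of $G$ touch at most $|Z_v|/2+2(d_v-1)$ nodes.

Add these edges to $H_1$, for all such $v$, and call the result $H$. Since $\sum_v(d_v-1)\le\beta$, the required number of leaves survive. Moreover, no node separates its heavy component in $H$.

Let $v_1,\dots,v_j$ be the nodes other than $r$ that separate $x$ in $H$, listed from the root outward. They also separate $x$ in $H_1$, so they belong to $S$. Write $w_1$ for the function $w$ of $H_1$, and note that $w\le w_1$. The component of $H_1-v_i$ that contains $v_{i+1}$ is not heavy and does not contain $r$. It thus has at most $w_1(v_i)/2$ nodes. It contains every node that $v_{i+1}$ separates in $H_1$, so $w_1(v_{i+1})\le w_1(v_i)/2$. Summing the geometric series and adding $w(r)<n$ shows that $H$ is shallow. ∎

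Next we use the nonseparating ear decomposition of Mondshein and of Cheriyan and Maheshwari [5], in the form given in [22, Theorem 10 and Lemma 12]. A 3-connected graph has an edge $ru$ and an ordered partition of its nodes into $\{r\}$ and paths $P_1,\dots,P_m$, with $P_m=\{u\}$, that has the following properties. A path may be a single node, which then counts as both of its ends.

(E1) The path $P_1$ forms a cycle with $r$. For $i\ge2$, the two ends of $P_i$ are adjacent, respectively, to two distinct nodes in earlier parts. These are the *anchors* of $P_i$. Both anchors of $P_1$ are taken to be $r$.

(E2) Every node other than $u$ has a neighbor in a later path.

(E3) Only the ends of a path have neighbors in earlier parts.

**Lemma 5.4.** *There is an absolute constant $\gamma>0$ such that every 3-connected graph has a shallow subgraph with at least $\gamma n$ leaves.*

*Proof.* A 2-connected graph with leaves attached to it is shallow. Making a single node a leaf therefore handles bounded $n$, and we assume that $n$ is large.

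Call a path $P_i$, with $i<m$, *forced* if its ends have only one neighbor in later paths between them. We say that the path *pins* this neighbor. Let $q$ be the number of paths that contain an unpinned node, where $P_m$ is counted in any case. There are three cases.

*Case 1: $m\le n/100$.* By (E2) and (E3), the ends of the paths, together with $r$, form a dominating set of at most $3m$ nodes. As long as a dominating set is disconnected, two of its components can be joined by adding at most two nodes. We thus obtain a dominating tree with at most $9m$ nodes. Lemma 5.3 gives at least $(n-9m)/2-18m\ge n/4$ leaves.

*Case 2: $m>n/100$ and $q\le m/60$.* Let $f$ be the number of forced paths. Let $a$ be the number of paths that have at least two nodes, all of them pinned. Let $b$ be the number of nodes pinned by two or more paths. The number of pinned nodes is at least $m-q+a$ and at most $f-b$. Hence
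$$a+b+(m-f)\le q.\tag{5.2}$$

Call a node *simple* if it forms a forced path by itself. Call it *ordinary* if, in addition, one of its anchors is not simple. A simple node that is not ordinary is pinned by both of its anchors. At most $q+a$ paths have more than one node, and $m-f$ paths are not forced. By (5.2), all but at most $2q$ of the paths consist of an ordinary node. Call the remaining paths *exceptional*.

We build $H_0$ by starting from $r$ and treating the exceptional paths in order. If an anchor of the current path is not yet present, then it is ordinary. We add it by an edge to one of its own anchors that is not simple. That node is already present, because it is $r$ or lies on an earlier exceptional path. We then add the current path and its edges to its anchors.

Each exceptional path adds at most two ordinary nodes and at most three blocks. The resulting graph is dominating, since each ordinary node has an anchor that is not simple. It omits at least $m-6q$ nodes and has at most $6q$ blocks. Lemma 5.3 gives at least $m/2-15q\ge n/400$ leaves.

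*Case 3: $m>n/100$ and $q>m/60$.* Choose one unpinned node, called a *candidate*, in each of the $q-1$ paths before $P_m$ that contain one. For each $i<m$, form a set $Q_i$ of at most seven nodes, consisting of:

- the anchors of $P_i$;
- for each end of $P_i$, a neighbor in a later path, the two being distinct unless $P_i$ is forced;
- the candidate $z$ of $P_i$, if there is one, and for each node next to $z$ on $P_i$, a neighbor in a later path.

Join two candidates if they lie in a common set $Q_i$. This auxiliary graph has $\Omega(n)$ nodes and at most $21n$ edges. By Turán's theorem, it has an independent set $Z$ of size $\Omega(n)$. Each $Q_i$ contains at most one node of $Z$.

We claim that $G-Z$ can be ordered from $r$ to $u$ so that every other node has both an earlier and a later neighbor. We keep the order of the paths, and order each $P_i$, $i<m$, as follows.

Suppose first that $P_i$ contains a node $z\in Z$. All other nodes of $Q_i$ survive. List each of the at most two remaining segments of $P_i$ from its anchored end toward $z$. Its first node has a surviving anchor, and its last node has a surviving later neighbor.

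Suppose instead that $P_i$ is intact. Either direction of traversal requires two nodes of $Q_i$: the anchor at its start and the chosen later neighbor at its finish. A node required by both directions is $r$ or is pinned, so it is not in $Z$. At least one direction is therefore available. This proves the claim.

If we delete any node from $G-Z$, the nodes before it remain connected to $r$, and the nodes after it remain connected to $u$. Since $ru$ is an edge, $G-Z$ is 2-connected. Each $z\in Z$ has a neighbor outside $Z$, either on its path or among its anchors. Attaching the nodes of $Z$ as leaves gives the required subgraph. ∎

Theorem 5.1 follows from Lemmas 5.2 and 5.4.

### 5.3. The worst case for a given connectivity

**Corollary 5.5.** *Let $3\le k<n$. Every $k$-connected graph on $n$ nodes has a feasible matrix with*
$$T(A,\epsilon)=O\big(\min\{n,\ (n/k)\log^{12}n\}\log(1/\epsilon)\big).$$
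*On some $k$-connected graph with $n$ nodes, every feasible matrix has $T(A,1/4)=\Omega(n/k)$.*

*Proof.* Theorem 5.1 gives the first term of the minimum, and also the second when $k<c\log^5n$. For larger $k$, apply Theorem 4.1 with $G_0=G$.

For the lower bound, place the nodes on a ring and join each to the nearest $\lceil k/2\rceil$ nodes on either side. This graph is $k$-connected. An arc of $\lfloor n/2\rfloor$ nodes shows that $\Psi=O(k/n)$, and Proposition 2.1 applies. ∎

## 6. The role of the assumptions

Theorem 5.1 fails for 2-connected graphs, because of the $\Omega(n^2)$ bound for the ring [8].

Both of our theorems also fail if $A$ must be symmetric. Consider the graph in the proof of Corollary 5.5, which has $\Delta\le k+1$, and the vector $y_i=\cos(2\pi i/n)$. For a symmetric feasible matrix, the second largest eigenvalue satisfies
$$1-\lambda_2\le\frac{\sum_{i,j}a_{ij}(y_i-y_j)^2}{2\sum_iy_i^2}=O(k^2/n^2).$$
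Hence $T(A,1/4)=\Omega(n^2/k^2)$.

Finally, high connectivity alone does not give convergence time close to $1/\Psi$. The connectivity may come from a few hubs, which can carry very little flow.

**Theorem 6.1.** *For every $k\ge1$ and every sufficiently large $\ell$, there is a $k$-connected graph on $n=k(\ell^2+1)$ nodes with $\Psi\ge3/(8\ell)$, on which every feasible matrix has $T(A,1/4)=\Omega(\ell^2)$.*

*Proof.* Take $k\ell$ disjoint paths of $\ell$ nodes each, and join their first nodes into a clique. Add $k$ hubs, each adjacent to all other nodes. The graph is $k$-connected.

Let $0<|S|\le n/2$. If $S$ contains a hub, then $|\partial S|\ge|S|$. If it contains no hub and no whole path, then every path that it meets contains a node of $\partial S$. If it contains a whole path, then every path not contained in $S$ has a node of $\partial S$, and there are at least $3k\ell/8$ such paths. Thus $\Psi\ge3/(8\ell)$.

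Fix a feasible matrix, and start its chain from the uniform distribution. Let $\xi(i,j)$ be $1$ for a move outward along a path, $-1$ for a move inward, and $0$ for every other move. Define
$$d(i)=\sum_ja_{ij}\xi(i,j),\qquad d^*(i)=\sum_ja_{ji}\xi(i,j),\qquad Y_t=\sum_{s<t}\xi(X_s,X_{s+1}).$$
We use the forward-backward decomposition of Lyons and Zheng [16]. The variables
$$Y_t-\sum_{s=0}^{t-1}d(X_s)\qquad\text{and}\qquad-Y_t-\sum_{s=1}^td^*(X_s)$$
are sums of martingale differences, for the chain and for its time reversal respectively. Each has second moment at most $t$. Subtracting them gives
$$\mathbf E|Y_t|\le\sqrt t+1+\frac t2\,\mathbf E|d(X_0)-d^*(X_0)|.$$

For a path $P$, let $\delta_P$ be the total weight of the directed edges between $P$ and the hubs. Then $\sum_P\delta_P\le2k$. Conservation of flow on the part of $P$ beyond an edge $ij$ shows that $|a_{ij}-a_{ji}|\le\delta_P$. So $|d-d^*|\le2\delta_P$ on $P$, while $d=d^*=0$ at the hubs. It follows that $\mathbf E|Y_t|\le\sqrt t+1+2t/\ell$.

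Let $x_i(0)\in\{0,\dots,\ell-1\}$ be the position of $i$ along its path, and give the hubs the mean value $(\ell-1)/2$. The chain visits a hub by time $t$ with probability at most $(t+1)/\ell^2$. If it does not, its change in position is $Y_t$. Therefore
$$\frac1n\sum_i|x_i(t)-x_i(0)|\le\sqrt t+2+\frac{3t}{\ell}.$$
For large $\ell$, the initial values are at average distance at least $\ell/5$ from their mean. Accuracy $1/4$ requires every value to be within $\ell/8$ of the mean. This forces $t=\Omega(\ell^2)$. ∎

## 7. Concluding remarks

The quadratic worst case of doubly stochastic averaging disappears once the network is 3-connected. Under the stronger assumptions of Theorem 4.1, with $\Delta=O(k)$, a single matrix is as fast as any sequence of doubly stochastic matrices, up to a polylogarithmic factor. In both constructions, different nodes take over the roles that a lifted chain assigns to different states of the same node.

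These results are asymptotic. The constants and logarithmic factors are large, and the design is centralized. We have not determined whether the worst case over $k$-connected graphs is exactly $\Theta(n/k)$ when $k$ grows with $n$. We also do not know whether the requirement $k\ge c\log^5n$ in Theorem 4.1 can be replaced by a sufficiently large constant.
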